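# Contrastive Divergence in Log-Linear Diffusions with Few Attractors: A Finite-Time Sampler That Matches Maximum Likelihood on Any Bounded Data

Claude

*Autonomous unpublished manuscript*

**Contrastive divergence (CD) can converge to an equilibrium that fits the data far worse than the maximum likelihood (ML) solution. We show that a finite-time distribution of the same network does as well as ML. The setting is a Langevin diffusion whose smooth potential is linear in a compact convex set of parameters. It is trained with $N$ CD runs of length $t$, and it generates samples by running for time $2t$ from one of $m$ stored examples. Suppose that the networks have at most $K$ attractors, in a spectral sense, and that $t$ exceeds an explicit bound, polynomial in the curvature, the radius, and the relaxation time within attractors. Then for every bounded target, inside the model or not, the sampler's expected held-out log-likelihood is at least that of the best equilibrium in the family, up to terms of order $N^{-1/2}$ and $K/m$. The networks never need to mix. For shorter training runs, or when only the target has few modes, a longer sampling run attains the ML divergence up to an explicit factor. In a query model, no efficient learner can give the guarantee with an equilibrium of the family, and none can avoid the $K/m$ term. The results concern the exact continuous-time dynamics of fully observable networks.**

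## 1 Introduction

CD is usually regarded as a cheap but unreliable approximation to ML (Hinton, 2002; MacKay, 2001; Sutskever & Tieleman, 2010). Movellan (2008) studied it in Gaussian diffusions and asked when it is well behaved. He suggested treating CD as a way to learn finite-time distributions. He also suggested that it succeeds in nonlinear networks because they are nearly Gaussian around each of several attractors. This paper joins the two suggestions in a theorem.

The strongest published convergence results assume that the target belongs to the model and that the runs are long relative to a spectral gap (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024). With several attractors the gap can be exponentially small, and CD can fail to learn their relative weights (Carbone, Hua, Coste, & Vanden-Eijnden, 2023). At a fixed point of short-run training, a network reproduces moments of the data, but this does not by itself bound its likelihood (Nijkamp, Hill, Zhu, & Wu, 2019; Agoritsas, Catania, Decelle, & Seoane, 2023).

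The closest results are those of Koehler and Vuong (2023), Koehler, Lee, and Vuong (2024), and Huang, Mohanty, Rajaraman, and Wu (2024). They show that a diffusion started at stored examples samples a multimodal target, provided that its drift is close to the target's score. That gives nothing when no network in the family is nearly correct. We keep their starting points and their spectral notion of a mode. For log-linear networks with few attractors and long enough runs, we obtain a likelihood guarantee for CD itself, on arbitrary bounded targets and with approximation factor one.

The networks are the diffusions on $\mathbb R^n$

$$dX_t=\nabla\phi_\theta(X_t)\,dt+\sqrt2\,dB_t,\qquad \phi_\theta(x)=\phi_0(x)+\theta'\Psi(x),\tag{1.1}$$

where $\theta$ lies in a closed convex set $\Theta\subset\mathbb R^p$. We assume throughout that $\phi_0$ and $\Psi$ are smooth with bounded second derivatives, and that each equilibrium $\pi_\theta\propto e^{\phi_\theta}$ is a probability density with finite second moment. Gaussian diffusions have quadratic $\phi_\theta$. The target $\xi$ has any law $\mu$ with finite second moment.

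## 2 ML and CD

Write $\mathbb D$ for the Kullback-Leibler divergence, and let

$$\mathcal L(q)=\mathbb E[\log q(\xi)],\qquad \mathcal L^*=\sup_{\theta\in\Theta}\mathcal L(\pi_\theta),\qquad \mathbb D^*=\inf_{\theta\in\Theta}\mathbb D(\mu,\pi_\theta).\tag{2.1}$$

CD starts the network at $X_0=\xi$ and follows the statistic

$$H_t(\theta)=\mathbb E[\Psi(\xi)]-\mathbb E[\Psi(X_t)].\tag{2.2}$$

We call $\theta$ a fixed point if $(\eta-\theta)'H_t(\theta)\le0$ for all $\eta\in\Theta$. Let $q_s$ be the density of $X_s$. At every fixed point (see the appendix, theorem 1),

$$\mathcal L(q_s)\ge\mathcal L^*\qquad\text{for }0<s\le2t.\tag{2.3}$$

This is not yet a learning result, because $q_s$ starts from the unknown target and CD need not converge. Consider instead the following procedure, where $j\ge1$ is an integer.

- **Train.** Take any $\theta_1\in\Theta$. For $k=1,\dots,N$, run network $\theta_k$ for time $t$ from a fresh example $\xi_k$, and set $\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k+\varepsilon[\Psi(\xi_k)-\Psi(X_t)]\big)$.
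- **Store.** Keep one network $\hat\theta$, drawn uniformly from $\theta_1,\dots,\theta_N$, and $m$ fresh examples $\zeta_1,\dots,\zeta_m$.
- **Sample.** Run network $\hat\theta$ for time $2jt$ from a uniformly chosen $\zeta_i$.

Let $\hat q$ be the density of the output given $\hat\theta$ and the stored examples. Then $\mathcal L(\hat q)$ is a held-out likelihood, so merely copying the examples does not score well.

Assume that $\Theta$ has diameter at most $B$ and that $\mu$ has compact support $\mathcal X$. Assume also that for all $\theta\in\Theta$ and $x,y\in\mathcal X$,

$$\nabla^2\phi_\theta\preceq\kappa I\text{ on }\mathbb R^n,\quad |x-y|\le R,\quad\int|x-z|^2\pi_\theta(dz)\le R^2,\quad \mathbb E|\Psi(\xi)-\Psi(X_t)|^2\le G^2,\tag{2.4}$$

with $\kappa>0$. Set $\varepsilon=B/(G\sqrt N)$, $c=\kappa+1/t$, and $\Lambda=cR^2$.

We say that a probability measure $\lambda$ has *at most $K$ modes at rate $\alpha$* if there is a subspace $V\subset L^2(\lambda)$ of dimension at most $K$ such that

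$$\alpha\int f^2d\lambda\le\int|\nabla f|^2d\lambda\tag{2.5}$$

for every $C^1$ function $f\perp V$ that is bounded and has bounded gradient. For example, this holds for any mixture of $K$ measures that are $\alpha$-strongly log-concave, whatever their weights and separation: let their densities relative to $\lambda$ span $V$. We consider two cases:

- **Case 1:** Every $\pi_\theta$ has at most $K$ modes at rate $\alpha$, and $(2j-1)\alpha t\ge\Lambda$.
- **Case 2:** The target has at most $K$ modes at rate $\alpha$, and $(2j-1)\log(1+\alpha/c)\ge\Lambda$.

In either case (see the appendix, theorem 2),

$$\boxed{\;\mathbb E[\mathcal L(\hat q)]\ \ge\ \mathcal L^*-(j-1)\,\mathbb D^*-\frac{jBG}{\sqrt N}-\frac{(24\Lambda+1)K}{m}.\;}\tag{2.6}$$

The term $(j-1)\mathbb D^*$ is zero when $j=1$, even if $\mathbb D^*=\infty$.

**2.1 Summary of Results.** In case 1 with $t\ge\max(1/\kappa,\,2\kappa R^2/\alpha)$, we may take $j=1$. The sampler then matches ML on every bounded target, although equilibration may take a time exponential in $\kappa R^2$. For shorter training runs the sampling run must be longer, and the divergence from the target is at most $j\mathbb D^*$ plus the two error terms. Case 2 gives this weaker bound with no condition on the attractors of the networks. Case 1 also applies to binary Boltzmann machines under Gibbs sampling (see the appendix, remark 1).

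## 3 Learning at Low Temperature

The hypothesis of case 1 can be verified for a standard class. Consider a product of experts at temperature $\tau\in(0,1]$,

$$\phi_\theta(x)=\frac1\tau\Big(-\frac12|x|^2+\sum_{i=1}^p\theta_i\,\sigma(w_i'x+b_i)\Big),\qquad\|\theta\|_1\le\rho.\tag{3.1}$$

Here $\rho\ge1$, the $w_i$ and $b_i$ are fixed, $|w_i|\le1$, and $\sigma$ is smooth with $|\sigma'|,|\sigma''|\le1$. Let $|\xi|\le r$, and set $R^2=4(r^2+n+\rho^2)$, $t=10\rho R^2$, and $j=1$. Then (see the appendix, theorem 3)

$$\mathbb E[\mathcal L(\hat q)]\ge\mathcal L^*-\frac{2\rho R\sqrt p}{\tau\sqrt N}-\frac{49\rho R^2(17\rho^2)^{2\rho}}{\tau^{1+\rho}\,m}.\tag{3.2}$$

For fixed $\rho$, the cost of reaching accuracy $\delta$ is polynomial in $n$, $p$, $r$, $1/\tau$, and $1/\delta$. Yet a single expert with $\sigma=\log\cosh$ and weight 2 already creates two wells whose relaxation time is exponential in $1/\tau$.

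## 4 Limits

Three features of these results cannot be removed.

- **The time $2t$.** For every $s>2t$, inequality 2.3 fails in some Gaussian diffusion that cannot match the first moment of its target. The ratio $\mathbb D(\mu,q_s)/\mathbb D^*$ can grow linearly in $s/t$ (see the appendix, theorem 4).
- **The use of a finite-time distribution.** Even with two modes, a learner that returns some $\pi_\theta$ may need exponentially many evaluations of the potential to approach $\mathcal L^*$ (theorem 5a).
- **The term $K/m$.** With $m\ge K$ examples and subexponential resources, any sampler can be forced to lose an amount of order $n(K-1)/m$ (theorem 5b).

## 5 The Partially Observable Case

With hidden units we obtain only a local statement. Let $X=(Y,Z)$, and let $\mu$ be a target for $Y$. Complete it to a law $\mu_\theta$ by drawing $Z$ from the equilibrium posterior under $\theta$. Suppose that $\mu_\theta$ has finite second moment and finite divergence from $\pi_\theta$, and that $\theta$ is a fixed point for the target $\mu_\theta$. Theorem 1 and marginalization give

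$$\mathbb D(\mu,\mathrm{Law}(Y_s))\le\inf_{\eta\in\Theta}\mathbb D(\mu_\theta,\pi_\eta),\qquad 0<s\le2t.\tag{5.1}$$

The right side is the variational bound that expectation maximization reaches after an exact maximization step. We do not claim global optimality here.

## 6 Conclusion

In log-linear diffusions with few attractors, CD with runs of polynomial length yields a sampler whose expected likelihood matches ML on any bounded target. The network learns the shape of the distribution within attractors, and the stored examples supply their weights. It follows that such a network should be evaluated by running it from data for twice the training time, since its equilibrium may be poor. High-probability bounds, discretized Langevin dynamics, and global guarantees with learned hidden units are not covered.

## Appendix: Derivations

**A.1 Notational Conventions.** We omit $\theta$ when it is fixed. $P_u$ is the semigroup of equation 1.1, $p_u$ is its smooth positive transition density, and $k_u(x,y)=p_u(x,y)/\pi(y)$. By reversibility $k_u$ is symmetric, and $k_{2u}(x,y)=\int k_u(x,z)k_u(y,z)\pi(dz)$. We write $\nu=\mu P_t$.

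A *coupling density* is a positive symmetric function $\beta$ with $\int\beta(x,y)\mu(dy)=1$ for all $x$. For a sampling time $s$, put

$$\|\beta\|^2=\iint\beta^2\,d\mu\,d\mu,\qquad S(\beta)=\iint\beta\log\frac{k_s}{\beta}\,d\mu\,d\mu .$$

We use two published inequalities (Wang, 1997; Bakry, Gentil, & Ledoux, 2014, theorems 5.6.1 and 4.7.2). Suppose that $\nabla^2\phi\preceq\kappa I$ and $c\ge\kappa/(1-e^{-2\kappa u})$, which holds if $c\ge\kappa+1/(2u)$. Then

$$(P_uf(x))^2\le e^{c|x-y|^2}P_u(f^2)(y)\qquad\text{for }f\ge0,\tag{A.1}$$

$$|\nabla P_uf|^2\le c\,[P_u(f^2)-(P_uf)^2]\qquad\text{for }f\in C_c^\infty.\tag{A.2}$$

**Lemma 1.** *Let $c$ be as above and let $\lambda$ be a probability measure. Define*

$$g(z)=\int k_u(y,z)\lambda(dy),\qquad b(x,y)=\int\frac{k_u(x,z)k_u(y,z)}{g(z)}\,\pi(dz).$$

*Then $b(x,y)\ge e^{-c|x-y|^2}$ and $b(x,x)\le\exp\big(c\int|x-y|^2\lambda(dy)\big)$. If $\lambda=\pi$, then $b=k_{2u}$.*

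**Proof.** Apply A.1 to $f=(k_u(x,\cdot)/g)^{1/2}$. Then $P_u(f^2)(y)=b(x,y)$, and $P_uf(x)=\int(k_u(x,\cdot)/g)^{3/2}g\,d\pi\ge1$ by Jensen's inequality. This gives the lower bound.

For any $f\ge0$, inequality A.1 also gives

$$(P_uf(x))^2\int e^{-c|x-y|^2}\lambda(dy)\le\int f^2g\,d\pi .$$

The upper bound follows by duality in $L^2(g\pi)$ and Jensen's inequality. ∎

In particular, $\mathbb D(\mu P_u,\pi)\le\mathbb E[\log k_{2u}(\xi,\xi)]<\infty$ for every $u>0$.

**Lemma 2.** *For $\theta,\eta\in\Theta$, with $\nu$ computed under $\theta$,*

$$\mathcal L(\pi_\theta)+\mathbb D(\nu,\pi_\theta)=\mathcal L(\pi_\eta)+\mathbb D(\nu,\pi_\eta)-(\eta-\theta)'H_t(\theta).$$

**Proof.** The function $\log(\pi_\eta/\pi_\theta)$ equals $(\eta-\theta)'\Psi$ plus a constant, and it grows at most quadratically. Integrate it against $\mu$ and against $\nu$, and subtract. ∎

This is the Pythagorean calculation for exponential families, which Nijkamp et al. (2019) also applied to short runs. The next lemma combines it with a bound on entropy production. For $j=1$, that bound underlies the inequality $\mathbb D(\mu,\mu P_{2t})\le\mathbb D(\mu,\pi)-\mathbb D(\mu P_t,\pi)$ of Alhambra and Woods (2017). Extending it along a stationary chain is a device of Donsker and Varadhan (1975).

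**Lemma 3.** *Let $j\ge s/(2t)$ be an integer and $u=s/(2j)$. If $j>1$, assume that $\mathbb D^*<\infty$. Let $\beta_1$ be the kernel $b$ of lemma 1 with $\lambda=\mu$, and let $\beta_j$ be its $j$-fold composition with respect to $\mu$. Then $\beta_j$ is a coupling density, and for all $\eta\in\Theta$,*

$$\mathcal L(\pi_\theta)+S(\beta_j)\ge j\big[\mathcal L(\pi_\eta)-(\eta-\theta)'H_t(\theta)\big]-(j-1)(\mathcal L^*+\mathbb D^*),$$

*where the last term is absent if $j=1$.*

**Proof.** Consider the Markov chain $Y_0,Z_1,Y_1,\dots,Z_j,Y_j$ with $Y_0\sim\mu$. It moves from $y$ to $z$ by $k_u(y,z)\pi(dz)$, and from $z$ to $y$ by $k_u(y,z)\mu(dy)/g(z)$. Each $Y_i$ has law $\mu$, each $Z_i$ has law $\mu P_u=g\pi$, and $(Y_0,Y_j)$ has density $\beta_j$ with respect to $\mu\otimes\mu$. Let

$$W=\prod_{i=1}^jg(Z_i)\Big/\prod_{i=1}^{j-1}\frac{d\mu}{d\pi}(Y_i).$$

Multiplying by $W$ cancels the factors $1/g$ and replaces each interior $\mu(dy_i)$ by $\pi(dy_i)$, restricted to $\{d\mu/d\pi>0\}$. The Chapman-Kolmogorov equation therefore gives

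$$\mathbb E[W\mid Y_0=x,Y_j=y]\le k_s(x,y)/\beta_j(x,y).$$

Since $\log W$ is integrable, conditional Jensen yields

$$S(\beta_j)\ge\mathbb E[\log W]=j\,\mathbb D(\mu P_u,\pi)-(j-1)\,\mathbb D(\mu,\pi).$$

As $u\le t$, we have $\mathbb D(\mu P_u,\pi)\ge\mathbb D(\nu,\pi)$. When $\mathbb D^*<\infty$, the sum $\mathcal L(\pi_\theta)+\mathbb D(\mu,\pi_\theta)$ does not depend on $\theta$ and equals $\mathcal L^*+\mathbb D^*$. Now apply lemma 2 and drop the term $\mathbb D(\nu,\pi_\eta)\ge0$. ∎

Lemmas 4 to 6 use the assumptions 2.4, with $s=2jt$. The constant $c=\kappa+1/t$ is valid in A.1 and A.2 for all $u\ge t/2$. Lemma 1 and the Cauchy-Schwarz inequality then give, on $\mathcal X\times\mathcal X$,

$$|\log k_s|\le\Lambda,\qquad k_t(x,x)\le e^\Lambda,\qquad|\log\beta_j|\le\Lambda.\tag{A.3}$$

The last bound holds for $\beta_1$ and is preserved by composition.

Call a bounded coupling density $\beta$ on $\mathcal X\times\mathcal X$ *admissible* if $\beta\ge e^{-4\Lambda}$ and, for each $x$, the function $\log(k_s/\beta)(x,\cdot)$ has oscillation at most $4\Lambda$. The next lemma shows that $S(\beta)$ remains a lower bound, up to a small error, when $\mu$ is replaced by a sample. Its proof uses the bias calculation for self-normalized importance sampling (Agapiou, Papaspiliopoulos, Sanz-Alonso, & Stuart, 2017).

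**Lemma 4.** *If $\beta$ is admissible, then*

$$\mathbb E\int\log\Big(\frac1m\sum_{i=1}^mk_s(x,\zeta_i)\Big)\mu(dx)\ge S(\beta)-\frac{(12\Lambda+\frac12)\|\beta\|^2}{m}.$$

**Proof.** Fix $x$. Put $h=\log(k_s/\beta)(x,\cdot)$ and $h_0=\int\beta(x,y)h(y)\mu(dy)$. Let

$$C_i=\beta(x,\zeta_i),\qquad U_i=C_i\,(h(\zeta_i)-h_0),\qquad v=\mathbb E[C_1^2],$$

and let bars denote averages over $i$. Then $\mathbb E[C_i]=1$, $\mathbb E[U_i]=0$, $|U_i|\le4\Lambda C_i$, and $\mathbb E(\bar C-1)^2\le v/m$. Jensen's inequality with weights proportional to $C_i$ gives

$$\log\Big(\frac1m\sum_ik_s(x,\zeta_i)\Big)\ge h_0+\log\bar C+\bar U/\bar C .$$

For the last term, use the identity

$$\bar U/\bar C=\bar U+\bar U(1-\bar C)+(\bar U/\bar C)(1-\bar C)^2 .$$

The first summand has mean zero, and the second has mean $-\mathbb E[U_1C_1]/m$. Since $|\bar U/\bar C|\le4\Lambda$, we get $|\mathbb E[\bar U/\bar C]|\le8\Lambda v/m$.

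For $z>0$,

$$z-1-\log z\le\big(\tfrac12+\log^+(1/z)\big)(z-1)^2.$$

This is standard for $z\ge1$ and follows from the power series in $1-z$ for $z<1$. Because $\bar C\ge e^{-4\Lambda}$, it gives $\mathbb E[\log\bar C]\ge-(\frac12+4\Lambda)v/m$.

Finally, integrate over $x$. The integral of $h_0$ is $S(\beta)$, and that of $v$ is $\|\beta\|^2$. ∎

**Lemma 5.** *In case 1, there is an admissible $\gamma$ with $S(\gamma)\ge S(\beta_j)$ and $\|\gamma\|^2\le2K$.*

**Proof.** We rescale $k_s$ to a coupling density by the classical contraction argument (Birkhoff, 1957). For $f\in C(\mathcal X)$, let

$$Tf(x)=\log\int k_s(x,y)e^{-f(y)}\mu(dy).$$

The derivative of $T$ at $f$ is minus a Markov operator. By A.3, all its rows dominate $e^{-2\Lambda}$ times the probability measure proportional to $e^{-f}\mu$. Thus $T$ contracts oscillations by the factor $1-e^{-2\Lambda}$, and $Tf=f+a$ for some $f$ and some constant $a$. Adding $a/2$ to $f$ gives $Tf=f$.

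Hence

$$\gamma(x,y)=k_s(x,y)e^{-f(x)-f(y)}$$

is a coupling density. By A.3, $f=Tf$ has oscillation at most $2\Lambda$. Writing $\gamma(x,y)=k_s(x,y)e^{-f(y)}/\int k_s(x,\cdot)e^{-f}d\mu$ shows that $\gamma\ge e^{-4\Lambda}$, so $\gamma$ is admissible. Both $\gamma$ and $\beta_j$ have marginals $\mu$, and therefore

$$S(\gamma)-S(\beta_j)=\iint\beta_j\log(\beta_j/\gamma)\,d\mu\,d\mu\ge0 .$$

Let $\Pi$ be the spectral projection of minus the generator onto $[0,\alpha)$ in $L^2(\pi)$. By 2.5 and the min-max principle, its rank is at most $K$. For $x\in\mathcal X$, let $\Phi_x=k_{s/2}(x,\cdot)=P_{(s-t)/2}\,k_{t/2}(x,\cdot)$. Then

$$\|(I-\Pi)\Phi_x\|^2\le e^{-\alpha(s-t)}k_t(x,x)\le1\le\|\Pi\Phi_x\|^2.$$

The last step holds because $\Pi1=1$ and $\langle\Phi_x,1\rangle=1$. It follows that $\|\Phi_x\|^2\le2\|\Pi\Phi_x\|^2$.

Define $A:L^2(\pi)\to L^2(\mu)$ by $Ah(x)=e^{-f(x)}\langle\Phi_x,h\rangle$. The operator $AA^*$ has kernel $\gamma$, so it is a symmetric Markov operator and $A$ has norm at most 1. In Hilbert-Schmidt norms,

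$$\|\gamma\|^2=\|AA^*\|_{HS}^2\le\|A\|_{HS}^2\le2\|A\Pi\|_{HS}^2\le2K.\qquad∎$$

**Lemma 6.** *In case 2, $\beta_j$ is admissible and $\|\beta_j\|^2\le2K$.*

**Proof.** Admissibility follows from A.3. Let $A$ be $P_t$ viewed as a contraction from $L^2(\nu)$ to $L^2(\mu)$. Then $AA^*$ has kernel $\beta_1$. Its eigenvalues $1\ge e_1\ge e_2\ge\dots\ge0$ sum to $\int\beta_1(x,x)\mu(dx)\le e^\Lambda$.

Suppose that $h\in C_c^\infty$ and $Ah\perp V$. By A.2 and 2.5,

$$\|h\|_\nu^2-\|Ah\|_\mu^2=\int\big[P_t(h^2)-(P_th)^2\big]d\mu\ge\frac1c\int|\nabla P_th|^2d\mu\ge\frac\alpha c\|Ah\|_\mu^2 .$$

Such $h$ are dense in a closed subspace of codimension at most $K$. Hence $e_i\le(1+\alpha/c)^{-1}$ for $i>K$, and

$$\|\beta_j\|^2=\sum_ie_i^{2j}\le K+e^\Lambda(1+\alpha/c)^{-(2j-1)}\le K+1\le2K.\qquad∎$$

**Theorem 1.** *Under the assumptions of section 1, every fixed point satisfies 2.3. If $\mathbb D^*<\infty$, it also satisfies $\mathbb D(\mu,q_s)\le\lceil s/(2t)\rceil\,\mathbb D^*$ for all $s>0$.*

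**Proof.** We have $q_s(x)=\pi(x)\int k_s(x,y)\mu(dy)$. Jensen's inequality with weights $\beta_j(x,\cdot)$ gives $\mathcal L(q_s)\ge\mathcal L(\pi_\theta)+S(\beta_j)$. Apply lemma 3 with $j=\lceil s/(2t)\rceil$, and take the supremum over $\eta$. This gives $\mathcal L(q_s)\ge\mathcal L^*-(j-1)\mathbb D^*$. When $\mathbb D^*<\infty$, we also have $\mathbb D(\mu,q_s)=\mathcal L^*+\mathbb D^*-\mathcal L(q_s)$. ∎

**Theorem 2.** *Under the assumptions of sections 1 and 2, inequality 2.6 holds in case 1 and in case 2.*

**Proof.** We may assume that $j=1$ or $\mathbb D^*<\infty$. Let $h_k$ be the $k$th value of $\Psi(\xi_k)-\Psi(X_t)$, and fix $\eta\in\Theta$. As in online gradient ascent (Zinkevich, 2003),

$$|\theta_{k+1}-\eta|^2\le|\theta_k-\eta|^2-2\varepsilon(\eta-\theta_k)'h_k+\varepsilon^2|h_k|^2 .$$

Sum over $k$ and use $\mathbb E[h_k\mid\theta_k]=H_t(\theta_k)$. This gives

$$\mathbb E\big[(\eta-\hat\theta)'H_t(\hat\theta)\big]\le\frac{B^2}{2\varepsilon N}+\frac{\varepsilon G^2}2=\frac{BG}{\sqrt N}.\tag{A.4}$$

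The stored examples are independent of $\hat\theta$, and $\hat q(x)=\pi_{\hat\theta}(x)\,\frac1m\sum_ik_s(x,\zeta_i)$. Conditionally on $\hat\theta$, apply lemma 4 to the coupling density from lemma 5 or lemma 6:

$$\mathbb E[\mathcal L(\hat q)\mid\hat\theta]\ge\mathcal L(\pi_{\hat\theta})+S(\beta_j)-(24\Lambda+1)K/m .$$

Now use lemma 3, take expectations using A.4, and maximize over $\eta$. ∎

**Remark 1.** Lemmas 2 to 5 use only reversibility, the first two bounds in A.3, and the rank of $\Pi$. Take the state space $\{-1,1\}^n$ with $|\phi_\theta|\le M$, and update each unit by Gibbs sampling at rate one. Then $k_u\le2^ne^{2M}$. For $s\ge1$, the event that every unit is updated exactly once in the last unit of time gives $k_s\ge e^{-n}(1+e^{2M})^{-n}$. So case 1 of theorem 2 holds for $t\ge1/2$ with $\Lambda=2n(M+1)$, where $K$ bounds the number of eigenvalues of minus the generator below $\alpha$. This sampler can be simulated exactly.

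**Theorem 3.** *Every network in equation 3.1 has at most $(17\rho^2)^{2\rho}\tau^{-\rho}$ modes at rate $1/(5\tau)$. Under the conditions of section 3, inequality 3.2 holds.*

**Proof.** We isolate a few nonconcave directions, as Koehler, Lee, and Risteski (2022) do for Ising models. The matrix $M=\sum_i|\theta_i|w_iw_i'$ has trace at most $\rho$. Let $E$ be the span of its eigenvectors with eigenvalue above $1/2$, so that $d=\dim E\le2\rho$. With $\Pi_E$ the projection onto $E$ and $x_E=\Pi_Ex$,

$$\nabla^2\phi\preceq\tau^{-1}\big(-\tfrac12I+\rho\,\Pi_E\big).$$

If $d=0$, then $\pi$ is strongly log-concave and has one mode at the stated rate. Otherwise, tile $E$ by cubes of diameter $\sqrt{\tau/\rho}$. The number of cubes that meet $\{|x_E|\le5\rho\}$ is at most

$$\big(10\rho\sqrt{\rho d/\tau}+2\big)^d\le(17\rho^2/\sqrt\tau)^{2\rho}.$$

Let $V$ be spanned by the indicators of the slabs over these cubes, and let $\Omega$ be the union of those slabs. Take $f\perp V$ and write $\mathcal E=\int|\nabla f|^2d\pi$.

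On the slab over a cube with center $z$, the function $\phi-\rho|x_E-z|^2/(2\tau)$ is $1/(2\tau)$-strongly concave and differs from $\phi$ by an amount in $[0,1/8]$. The Brascamp-Lieb inequality and bounded perturbation give a Poincaré constant of at most $2\tau e^{1/8}\le3\tau$ on that slab. Hence $\int_\Omega f^2d\pi\le3\tau\mathcal E$.

For the complement, expand $\int|\nabla f-fv|^2d\pi\ge0$ with $v=x_E/(2\tau)$ and integrate by parts:

$$\mathcal E\ge\int f^2\big(-\nabla\!\cdot v-v'\nabla\phi-|v|^2\big)d\pi\ge\frac1{4\tau^2}\int f^2\big[(|x_E|-\rho)^2-5\rho^2\big]d\pi .$$

Thus $11\int_{\Omega^c}f^2d\pi\le5\int_\Omega f^2d\pi+4\tau\mathcal E$. Adding the two regions gives $\int f^2d\pi\le5\tau\mathcal E$, which proves the first claim.

Itô's formula gives $\tau\frac d{dt}\mathbb E|X_t|^2\le2n\tau+\rho^2-\mathbb E|X_t|^2$. So 2.4 holds with the stated $R$, with $\kappa=\rho/\tau$, and with $G=R\sqrt p/\tau$. Also $B\le2\rho$ and $\Lambda\le2\rho R^2/\tau=\alpha t$. Apply theorem 2 with $j=1$. ∎

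**Theorem 4.** *For every $s>2t$, there are a two-dimensional Gaussian diffusion and a Gaussian target whose unique CD fixed point has $\mathbb D(\mu,q_s)>\max\big(1,\,s/(11t)\big)\,\mathbb D^*$.*

**Proof.** Take $\phi_\theta(x)=-\frac12x'Ax+\theta v'A^{1/2}x$, with $\theta\in\mathbb R$ and $A=\mathrm{diag}(a_1,a_2)$ positive. In the coordinates $A^{1/2}x$, the equilibrium is $\mathcal N(\theta v,I)$. Let the target be $\mathcal N(b,I)$ in these coordinates, and put $Q=I-e^{-tA}$. Then $H_t=v'Q(b-\theta v)$.

Choose a unit vector $v\perp Qb$. The unique fixed point is $\theta=0$, and there

$$\frac{\mathbb D(\mu,q_s)}{\mathbb D^*}=\frac{|(I-e^{-sA})b|^2\,|Qb|^2}{(b'Qb)^2}.$$

Write $z=e^{-ta_1}$ and $r=s/t$, and let $a_2\to\infty$.

- For $b=(1,1)$, the ratio tends to $(1-z^r+z^{2r}/2)\big(1+z^2/(2-z)^2\big)$. This exceeds 1 for small $z$, because $r>2$.
- For $b=(1,\sqrt{1-z})$ and $z=e^{-1/r}$, the limit is at least $(1-e^{-1})^2/(4(1-z))>r/11$.

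In each case a large finite $a_2$ suffices. ∎

For the last theorem, a learner accesses the family only by evaluating $\phi_0$, $\Psi$, and their derivatives at points of its choice. The idea of hiding a narrow Gaussian is due to Ge, Lee, and Risteski (2018).

**Theorem 5.** *Let $n\ge32$. There are random instances satisfying the assumptions of section 2, with $\kappa,R^2=O(n)$, $B\le2$, $G\le1$, and at most $K$ network modes at rate $1/(2e^2)$, for which the following hold.*

*(a) With $K=2$, every learner that makes at most $Q$ evaluations and returns $\theta\in\Theta$ has*

$$\mathbb E[\mathcal L^*-\mathcal L(\pi_\theta)]\ge\tfrac13\big(1-Qe^{-3n/8}\big),$$

*even if it knows the target.*

*(b) Let $2\le K\le m$ and $m(Q+1)\le e^{n/8}$. Suppose that a learner sees $m$ examples and returns a sampler with law $q$, and that learning and drawing one sample take at most $Q$ evaluations. Then*

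$$\mathbb E[\mathbb D(\mu,q)-\mathbb D^*]\ge\frac{n(K-1)}{100\,m}.$$

**Proof.** Let $J=K-1$, and let $u_1,\dots,u_J$ be independent uniform unit vectors. Let $g$ and $g_i$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(3\sqrt n\,u_i,I/20)$. Write $r_i=|x-3\sqrt n\,u_i|$ and $\mathcal B_i=\{r_i\le1.5\sqrt n\}$. Let $\chi_i\in[0,1]$ be a fixed smooth function of $r_i/\sqrt n$ that equals 1 for $r_i\le\sqrt n$ and vanishes outside $\mathcal B_i$. For a weight $w\le1/J$, set

$$e^{\phi_0}=g+w\sum_i\chi_ig_i .$$

If $r_i\ge\sqrt n$, then $|x|\le4r_i$, and so $\log(g_i/g)\le\frac n2\log20-2r_i^2<0$. This has two consequences.

First, $e^{\phi_0}$ lies between $\frac12$ and $1$ times $g+w\sum_ig_i$. Comparison with this mixture gives the claims about modes and $R$, also after adding to $\phi_0$ a function bounded by 1.

Second, the first two derivatives of $\chi_ig_i/g$ are bounded by $O(\sqrt n)$ and $O(n)$ times $1+\chi_ig_i/g$. This gives $\|\nabla^2\phi_0\|=O(n)$.

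Markov's inequality gives $\int\chi_ig_i\ge0.95$. A fixed point $x$ lies in $\mathcal B_i$ only if it makes an angle of at most $30^\circ$ with $u_i$. This has probability at most $e^{-3n/8}$ (Ball, 1997, lemma 2.2).

(a) Take $w=1$, $\Theta=[-1,1]$, and $\Psi=\epsilon\chi_1$ with a random sign $\epsilon$. Fix any target supported in $\{|x|\le\sqrt n\}$. With $Z(a)=\int e^{a\chi_1+\phi_0}$,

$$\mathcal L^*-\mathcal L(\pi_\theta)=\log Z(\epsilon\theta)-\log Z(-1)\ge0 .$$

Here $Z(0)\ge1.95$ and $Z(-1)\le1+1/e$. Since $\log Z$ is convex, the average of this loss over $\epsilon$ exceeds $1/3$ for every $\theta$.

Run the learner on the answers $\phi_0=\log g$ and $\Psi=0$. This run is independent of $(u_1,\epsilon)$. It agrees with the true run unless it evaluates a point of $\mathcal B_1$. That event is independent of $\epsilon$ and has probability at most $Qe^{-3n/8}$.

(b) Take $w=1/m$ and $\Psi=0$, and let $\mu$ be $\pi$ conditioned on $\{|x|\le5\sqrt n\}$. Gaussian concentration gives $\mathbb D^*\le2e^{-8n}$. The target is a mixture in which the component proportional to $\chi_ig_i$ has weight between $0.475/m$ and $1.01/m$, independently of the directions.

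Call $i$ unseen if none of the $m$ examples comes from component $i$. This has probability at least $(1-1.01/m)^m\ge0.245$. Let $\Omega$ be the union of the unseen balls $\mathcal B_i$. Then

$$a:=\mathbb E[\mu(\Omega)]\ge J/(9m).$$

Given the examples, their component labels, and the seen directions, the unseen directions are still independent and uniform. Comparing with the run in which the unseen wells are deleted gives

$$b:=\mathbb E[q(\Omega)]\le(Q+1)Je^{-3n/8}.$$

By data processing and joint convexity of the divergence,

$$\mathbb E[\mathbb D(\mu,q)]\ge a\log(a/b)-a\ge\frac J{9m}\Big(\frac n4-4\Big)\ge\frac{nJ}{72m}.$$

Subtracting $2e^{-8n}$ leaves at least $nJ/(100m)$. ∎

## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., & Stuart, A. M. (2017). Importance sampling: Intrinsic dimension and computational cost. *Statistical Science, 32*, 405–431.

Agoritsas, E., Catania, G., Decelle, A., & Seoane, B. (2023). Explaining the effects of non-convergent sampling in the training of energy-based models. arXiv:2301.09428.

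Alhambra, Á. M., & Woods, M. P. (2017). Dynamical maps, quantum detailed balance and Petz recovery map. arXiv:1609.07496.

Bakry, D., Gentil, I., & Ledoux, M. (2014). *Analysis and geometry of Markov diffusion operators*. Springer.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of geometry*. Cambridge University Press.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the AMS, 85*, 219–227.

Carbone, D., Hua, M., Coste, S., & Vanden-Eijnden, E. (2023). Efficient training of energy-based models using Jarzynski equality. arXiv:2305.19414.

Donsker, M. D., & Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics, 28*, 1–47.

Ge, R., Lee, H., & Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.

Glaser, P., Huang, K. H., & Gretton, A. (2024). Near-optimality of contrastive divergence algorithms. *NeurIPS*. arXiv:2510.13438.

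Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation, 14*, 1771–1800.

Huang, B., Mohanty, S., Rajaraman, A., & Wu, D. X. (2024). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. Preprint.

Jiang, B., Wu, T.-Y., Jin, Y., & Wong, W. H. (2018). Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics, 46*, 3067–3098.

Koehler, F., Lee, H., & Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*.

Koehler, F., Lee, H., & Vuong, T.-D. (2024). Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

Koehler, F., & Vuong, T.-D. (2023). Sampling multimodal distributions with the vanilla score: Benefits of data-based initialization. arXiv:2310.01762.

MacKay, D. J. C. (2001). *Failures of the one-step learning algorithm*. Technical report.

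Movellan, J. R. (2008). Contrastive divergence in Gaussian diffusions. *Neural Computation, 20*, 2238–2252.

Nijkamp, E., Hill, M., Zhu, S.-C., & Wu, Y. N. (2019). Learning non-convergent non-persistent short-run MCMC toward energy-based model. *NeurIPS*.

Sutskever, I., & Tieleman, T. (2010). On the convergence properties of contrastive divergence. *AISTATS*.

Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields, 109*, 417–424.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
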